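# Optimal 2-monotone outer approximations: sufficiency, dimension and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to find, on a large finite space, the 2-monotone outer approximation of a coherent lower probability that is closest to it in the Baroni–Vicig distance, that is, the one with least mean imprecision. We prove that this least imprecision cannot increase under a Markov kernel, so that the problem can be solved exactly on any sufficient statistic. Suppose that the lower probability is the envelope of a finite list of probability measures of affine dimension $d$. Then the least imprecision is attained within a factor $1+\varepsilon$ by solving the problem on at most $(126/\varepsilon)^{2d+1}$ points, whatever the size of the original space. For fixed $d$ and $\varepsilon$ this takes polynomial time. The running time is doubly exponential in $d$ and exponential in a power of $1/\varepsilon$, and we show that, under the Exponential Time Hypothesis, neither dependence can be avoided. We also determine all the optimal approximations when $d=1$, and show that the undominated approximations need not form a convex set.

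**Keywords:** Coherent lower probabilities, 2-monotonicity, outer approximation, sufficiency, Le Cam distance, computational complexity.

## 1 Introduction

Coherent lower probabilities [25] represent partial knowledge by means of a set of probability measures. They are very general, but hard to compute with. The 2-monotone ones are much more tractable: their extreme points are given by permutations [21], their lower expectations are Choquet integrals, and their upper entropy can be found from polynomially many evaluations [24]. It is therefore natural to replace a coherent model by a 2-monotone one that adds no information and loses as little as possible.

Bronevich and Augustin [5] characterized the undominated approximations of this kind. Montes, Miranda and Vicig [15] showed that minimizing the distance of Baroni and Vicig [2] is a linear programming problem whose solutions are undominated. Later work dealt with belief functions [16] and with the choice among several solutions [14].

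The linear programme has $2^n$ variables on a space with $n$ points. Partly for this reason, [15] also considers probability intervals and distortion models. These give closed formulas, but no guarantee relative to the best 2-monotone approximation. As far as we know, no method that is polynomial in $n$ has been shown to come arbitrarily close to the optimum. This is so even when the model has a short description, such as the opinions of a few experts or the predictions of an ensemble.

We show that, for models given by a finite list of probability measures, the cost of the problem is governed by the affine dimension $d$ of the list, and not by $n$.

- The least mean imprecision of a 2-monotone outer approximation satisfies a data processing inequality (Theorem 1). Optimal and undominated approximations can be computed on any sufficient statistic and lifted back exactly (Theorem 3).
- The least mean imprecision is attained within a factor $1+\varepsilon$ through a linear programme whose numbers of variables and constraints are bounded in terms of $d$ and $\varepsilon$ alone (Theorem 4).
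- The running time is a polynomial in the input size multiplied by $2^{2^{O(d)}}$ for fixed $\varepsilon$, and by $2^{(1/\varepsilon)^{O(1)}}$ for fixed $d$. Under the Exponential Time Hypothesis, neither $O$ can be replaced by $o$, for a suitable fixed $\varepsilon$ and a suitable fixed $d$ respectively (Theorem 5).

The first result may be unexpected, because the Baroni–Vicig distance is a sum over the events of one particular space. Its minimum, once normalized, turns out to depend only on the statistical experiment defined by the probability measures, in the sense of Blackwell [4] and Le Cam [13].

Two lines of work are related to ours. Maxima of additive functions have been approximated by submodular ones up to a pointwise factor that grows with $n$ [1]. There the benchmark is the original function, while here it is its best approximation. Troffaes [23] bounds the effect of discretizing a decision problem with imprecise probabilities, without reference to 2-monotonicity. The known tools that we use are credited where they appear.

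Section 2 fixes the notation, and Section 3 establishes the data processing inequality. Section 4 contains the approximation scheme and Section 5 the lower bounds. Section 6 solves the case of two probability measures and answers the convexity question left open in [15]. Section 7 lists some open problems. All proofs and auxiliary lemmas are in the Appendix.

## 2 Preliminary concepts

Let $\mathcal X$ be a set with $n$ elements. The *second differences* of a set function $f$ on $\mathcal X$ are
$$\partial_{xy}f(A)=f(A\cup\{x,y\})-f(A\cup\{x\})-f(A\cup\{y\})+f(A),$$
for distinct $x,y\notin A$. We call $f$ *supermodular* when they are all non-negative. Equivalently, $f(A\cup B)+f(A\cap B)\ge f(A)+f(B)$ for all $A,B$. It is *submodular* when $-f$ is supermodular.

The class $\mathcal C_2$ of *2-monotone lower probabilities* consists of the monotone supermodular functions $\underline Q$ with $\underline Q(\emptyset)=0$ and $\underline Q(\mathcal X)=1$. The conjugate of $\underline Q$ is $\overline Q(A)=1-\underline Q(A^c)$.

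We denote by $m_f$ the Möbius inverse of $f$. The *multilinear extension* [18] of $f$ is
$$\tilde f(p)=\sum_{B\subseteq\mathcal X}m_f(B)\prod_{x\in B}p_x,\qquad p\in[0,1]^{\mathcal X}.$$
This is the expected value of $f$ on a random set that contains each $x$ independently with probability $p_x$. We write $\mu(f)=2^{-n}\sum_A f(A)$ for the mean of $f$.

A coherent lower probability is the lower envelope $\underline P$ of a non-empty set $\mathcal M$ of probability measures. The *dimension* $d$ of $\mathcal M$ is that of its affine hull. It is at most $m-1$ if $\mathcal M$ has $m$ elements, and it can be much smaller than the dimension of the set of all probability measures that dominate $\underline P$. With the total variation distance $\|P-P'\|=\max_A|P(A)-P'(A)|$, the *diameter* of $\mathcal M$ is
$$D=\sup_{P,P'\in\mathcal M}\|P-P'\|=\max_A\big(\overline P(A)-\underline P(A)\big).$$

An *outer approximation* of $\underline P$, or of $\mathcal M$, is some $\underline Q\in\mathcal C_2$ with $\underline Q\le\underline P$. It is *undominated* when no other outer approximation lies above it.

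**Definition 1.** The *mean imprecision* of a lower probability $\underline Q$ is
$$I(\underline Q)=\mu(\overline Q-\underline Q)=1-2\mu(\underline Q).$$
We denote by $I^*(\mathcal M)$ its minimum over the outer approximations of $\mathcal M$, and call the minimizers *optimal*.

The Baroni–Vicig distance between $\underline P$ and an outer approximation $\underline Q$ is
$$\sum_{A\subseteq\mathcal X}\big(\underline P(A)-\underline Q(A)\big)=2^{n-1}\big(I(\underline Q)-I(\underline P)\big). \tag{1}$$
Hence the optimal outer approximations are exactly the solutions of the linear programme in [15, Section 3], and they are undominated.

## 3 Approximations and Markov kernels

A *Markov kernel* $K$ from $\mathcal X$ to a finite space $\mathcal Y$ assigns a probability measure $K(x,\cdot)$ on $\mathcal Y$ to each $x\in\mathcal X$. It sends $P$ to $PK=\sum_xP(\{x\})K(x,\cdot)$, and $\mathcal M$ to $\mathcal MK=\{PK:P\in\mathcal M\}$. Maps are particular kernels.

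**Definition 2.** The *transport* of $\underline Q\in\mathcal C_2$ by $K$ is
$$\underline Q^K(B)=\sum_{A\subseteq\mathcal X}m_{\underline Q}(A)\prod_{x\in A}K(x,B),\qquad B\subseteq\mathcal Y.$$

When $K$ is a map, this is the usual marginal of $\underline Q$.

**Theorem 1.** *Let $\underline Q$ be an outer approximation of $\mathcal M$, and let $K$ be a Markov kernel from $\mathcal X$ to $\mathcal Y$.*

*(a) $\underline Q^K$ is an outer approximation of $\mathcal MK$, and $I(\underline Q^K)\le I(\underline Q)$. In particular, $I^*(\mathcal MK)\le I^*(\mathcal M)$.*

*(b) Let $\mathcal M'$ be a set of probability measures on $\mathcal Y$, each within distance $\delta$ of an element of $\mathcal MK$. Then*
$$\underline Q'(B)=\max\{0,\underline Q^K(B)-\delta\}\quad(B\ne\mathcal Y),\qquad \underline Q'(\mathcal Y)=1,$$
*is an outer approximation of $\mathcal M'$, and $I(\underline Q')\le I(\underline Q)+2\delta$.*

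Two families of probability measures with the same index set are within *Le Cam distance* $\delta$ when each can be sent by a kernel to within total variation $\delta$ of the other, uniformly in the index. By (b), their values of $I^*$ then differ by at most $2\delta$, however different the sizes of the two spaces are.

Taking $\mathcal Y$ with two points gives the order of magnitude of $I^*$. The first inequality below is also the known bound for the mean of a symmetric submodular function [8].

**Corollary 2.** *Every $\underline Q\in\mathcal C_2$ satisfies $\overline Q(A)-\underline Q(A)\le2I(\underline Q)$ for all $A$. Moreover, $D/2\le I^*(\mathcal M)\le2D$.*

Next, recall that a surjective map $T:\mathcal X\to\mathcal Y$ is *sufficient* for $\mathcal M$ when there are probability measures $\nu_y$, concentrated on $T^{-1}(y)$, such that
$$P=\sum_{y\in\mathcal Y}P(T^{-1}(y))\,\nu_y\qquad\forall P\in\mathcal M.$$
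We regard $\nu$ as a kernel from $\mathcal Y$ to $\mathcal X$.

**Theorem 3.** *If $T$ is sufficient for $\mathcal M$, then $I^*(\mathcal M)=I^*(\mathcal MT)$. The map $\underline R\mapsto\underline R^\nu$ is affine, injective and preserves $I$. A 2-monotone $\underline R$ on $\mathcal Y$ is an optimal (respectively, undominated) outer approximation of $\mathcal MT$ if and only if $\underline R^\nu$ is one of $\mathcal M$.*

**Example 1.** Consider $t$ independent tosses of a coin whose bias is only known to lie in a given set. The linear programme has $2^{2^t}$ variables. The number of heads is sufficient, so an exact optimal solution follows from a programme with $2^{t+1}$ variables. For ten tosses, $2^{1024}$ variables are replaced by $2048$. ♦

## 4 Approximations of low-dimensional models

In general there is no small sufficient statistic, but Theorem 1 only needs approximate sufficiency. Take any kernel $L$ from $\mathcal X$ to a small space and any kernel $K$ back, and let $\delta=\sup_{P\in\mathcal M}\|PLK-P\|$. Then
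$$I^*(\mathcal ML)\le I^*(\mathcal M)\le I^*(\mathcal ML)+2\delta, \tag{2}$$
and Theorem 1(b) gives an outer approximation that meets the upper bound. Our main result says that the size of the small space can be bounded in terms of the dimension and the relative accuracy alone.

**Theorem 4.** *Let $\mathcal M=\{P_1,\dots,P_m\}$ have dimension $d\ge1$, and let $1/\varepsilon$ be a positive integer. Let $\underline p$ be the measure with masses $\min_jP_j(\{x\})$, and put $\sigma=1-\underline p(\mathcal X)$. There are a space $\mathcal Y$ with at most*
$$k=(126/\varepsilon)^{2d+1}$$
*points, a set $\mathcal M'$ of at most $m$ probability measures on $\mathcal Y$, probability measures $(\nu_c)_{c\in\mathcal Y}$ on $\mathcal X$, and $\delta\ge0$, with the following property. If $\underline R$ is an optimal outer approximation of $\mathcal M'$, then*
$$\underline Q(A)=\underline p(A)+\sigma\max\Big\{0,\ \sum_{B\subseteq\mathcal Y}m_{\underline R}(B)\prod_{c\in B}\nu_c(A)-\delta\Big\}\quad(A\ne\mathcal X), \tag{3}$$
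*with $\underline Q(\mathcal X)=1$, is an outer approximation of $\mathcal M$, and*
$$I^*(\mathcal M)\le I(\underline Q)\le\sigma\big(I(\underline R)+2\delta\big)\le(1+\varepsilon)\,I^*(\mathcal M).$$
*For rational data of bit size $s$, all these objects can be computed, and $\underline Q$ evaluated on any event, in time $2^{O(k)}\operatorname{poly}(s)$.*

The function $\underline Q$ is exactly 2-monotone and lies below $\underline P$ on every event. Only its optimality is approximate. By Eq. (1), its Baroni–Vicig distance to $\underline P$ exceeds the minimum by at most $2^{n-1}\varepsilon I^*(\mathcal M)$. The relative guarantee thus refers to the imprecision, not to the distance, and $\underline Q$ need not be undominated. The bound $k$ is a worst-case one and is too large for practical use, but Eq. (2) certifies the accuracy of any smaller reduction.

The reduction is obtained by randomly rounding the coordinates of the points of $\mathcal X$ with respect to a volumetric spanner [3, 11]. It is a positive, algorithmic form of the uniform approximation property of $L_1$ [9, 19].

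## 5 Lower bounds

We now show that both exponential features of Theorem 4 are needed. The input is again a finite list $\mathcal M$ of rational mass functions on $n$ points, with dimension $d$ and bit size $s$. To *approximate $I^*$ within $1+\varepsilon$* means to return a number in $[I^*(\mathcal M),(1+\varepsilon)I^*(\mathcal M)]$. The Exponential Time Hypothesis (ETH) [12] implies that 3-SAT on $t$ variables cannot be solved in time $2^{o(t)}$.

**Theorem 5.**

*(a) There is $\varepsilon_0>0$ such that approximating $I^*$ within $1+\varepsilon_0$ is NP-hard, even when $d=O(\log n)$. Under ETH, it cannot be done in time $2^{2^{o(d)}}\operatorname{poly}(s)$.*

*(b) There are constants $d_0,C_0$ such that approximating $I^*$ within $1+n^{-C_0}$ is NP-hard, even when $d\le d_0$. Under ETH, no algorithm approximates $I^*$ within $1+\varepsilon$ on these inputs in time $2^{(1/\varepsilon)^{o(1)}}\operatorname{poly}(s)$.*

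In particular, unless P = NP, there is no polynomial-time approximation scheme in unbounded dimension, and no polynomial-time exact algorithm in dimension $d_0$.

Both parts use a set function that is submodular exactly when a given graph has no large independent set. This device goes back to Gallo and Simeone [10]. The difficulty is that a violation of submodularity occurs at an unknown event, and a short list of probability measures in low dimension must make it affect the mean over all events. For (a) we achieve this with a Gaussian comparison in the style of Slepian [22].

**Remark 1.** Theorem 5 concerns the optimal value, but it also limits the construction of approximations. By Corollary 2, $I(\underline Q)$ can be estimated with relative error $\varepsilon$, with high probability, by evaluating $\underline Q$ on $O(\varepsilon^{-2})$ random events. Under the randomized version of ETH, the same time bounds therefore apply to constructing and evaluating a nearly optimal $\underline Q$. ♦

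## 6 Particular cases

### 6.1 Two probability measures

In dimension one the problem has an explicit solution: the optimal outer approximations correspond to the maximal couplings of the two extreme points.

**Proposition 6.** *If $\mathcal M=\{P_1,P_2\}$, then $I^*(\mathcal M)=\frac12\|P_1-P_2\|$. The optimal outer approximations are exactly the belief functions whose only non-zero masses are among*
$$m(\{x\})=\min\{P_1(\{x\}),P_2(\{x\})\},\qquad m(\{x,y\})=\gamma(x,y),$$
*where $\gamma$ is a non-negative measure on $\mathcal X\times\mathcal X$ with marginals $(P_1-P_2)^+$ and $(P_2-P_1)^+$.*

The two solutions found in [15, Example 1] are two members of this family.

### 6.2 The set of undominated approximations

It is asked in [15, Sections 2 and 3] whether the undominated outer approximations always form a convex set. They do not.

**Example 2.** Let $\mathcal X=\{1,2,3,4\}$, and let $\underline P$ take the values $0.1$, $0.4$ and $0.6$ on the events with one, two and three elements. It is coherent [15, Example 2].

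Suppose that $\underline Q$ agrees with $\underline P$ except on the pairs, where it takes values in $[0.3,0.4]$. By checking second differences, $\underline Q$ is 2-monotone if and only if
$$\underline Q(\{i,j\})+\underline Q(\{i,l\})\le0.7\quad\text{for all distinct } i,j,l.$$
Let $\underline Q_1$ be $0.4$ on $\{1,2\},\{3,4\}$ and $0.3$ on the other pairs. Let $\underline Q_2$ be $0.4$ on $\{1,3\},\{2,4\}$ and $0.3$ on the other pairs. Both are undominated, since every pair with value $0.3$ meets a pair with value $0.4$. Their midpoint is $0.35$ on four pairs and $0.3$ on two, so it is dominated by the approximation that is $0.35$ on all six.

Theorem 3 carries this example to every $n\ge4$. ♦

## 7 Conclusions

The optimal imprecision of a 2-monotone outer approximation depends only on the statistical experiment behind the lower probability. For a model given by a finite list of probability measures of bounded dimension, it can be attained up to any fixed factor $1+\varepsilon$ in polynomial time. Under ETH, the doubly exponential dependence on the dimension is the correct one.

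Several questions remain. The constant $d_0$ in Theorem 5 is large, and we do not know the complexity of the exact problem for three probability measures. In unbounded dimension, the best factor achievable in polynomial time lies between $1+\varepsilon_0$ and the factor $4$ given by Corollary 2, unless P = NP. It would also be useful to obtain approximations that are undominated as well as nearly optimal, and to treat the other distances considered in [15, Section 5].

## Appendix: Proofs

**Lemma 7.** *Let $q\le\underline P$ be supermodular, with $q(\emptyset)=0$ and $q(\mathcal X)=1$. Then $\underline Q(A)=\max_{B\subseteq A}q(B)$ is an outer approximation of $\underline P$ with $\underline Q\ge q$. Hence:*

*(a) $I^*(\mathcal M)$ is the minimum of $1-2\mu(q)$ over all such $q$.*

*(b) If $\nu$ is a signed measure, $\sigma>0$, and both $\mathcal M$ and $\nu+\sigma\mathcal M$ consist of probability measures, then $I^*(\nu+\sigma\mathcal M)=\sigma I^*(\mathcal M)$.*

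*Proof.* The function $\underline Q$ is monotone, and $q\le\underline Q\le\underline P$ because $\underline P$ is monotone. If the maxima for $A_1,A_2$ are attained at $B_1,B_2$, then
$$q(B_1)+q(B_2)\le q(B_1\cup B_2)+q(B_1\cap B_2)\le\underline Q(A_1\cup A_2)+\underline Q(A_1\cap A_2).$$
This gives (a). For (b), the map $q\mapsto\nu+\sigma q$ is a bijection between the feasible sets in (a), and it multiplies the objective by $\sigma$. □

For a partition $\pi$ of $\mathcal X$, let $\mu_\pi(f)$ be the mean of $f$ over the unions of its parts. The next facts are standard [6, 8].

**Lemma 8.** *(a) If $\pi'$ is obtained from $\pi$ by merging two parts $S,S'$, then $\mu_{\pi'}(f)-\mu_\pi(f)$ is one quarter of the average of*
$$f(B\cup S\cup S')-f(B\cup S)-f(B\cup S')+f(B)$$
*over the unions $B$ of the other parts. In particular, $\mu(f)\le\mu_\pi(f)$ when $f$ is supermodular.*

*(b) If $f$ is submodular, then $\tilde f$ is concave along every direction with non-negative coordinates.*

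*Proof.* The formula in (a) follows by conditioning on $B$, and the inequality by repeated merging. For (b), the pure second derivatives of $\tilde f$ vanish, and the mixed ones are averages of second differences of $f$. □

**Proof of Theorem 1.** (a) Suppose first that $K$ is a map $T$. Then $\underline Q^T(B)=\underline Q(T^{-1}(B))$ is an outer approximation of $\mathcal MT$. If $\pi$ is the partition into the non-empty fibres of $T$, Lemma 8(a) gives $\mu(\underline Q^T)=\mu_\pi(\underline Q)\ge\mu(\underline Q)$.

In general, draw the values $T(x)$ independently with laws $K(x,\cdot)$. The set $T^{-1}(B)$ contains each $x$ independently with probability $K(x,B)$. Hence $\underline Q^K=\mathbb E\,\underline Q^T$ and $PK=\mathbb E\,PT$. Since $\mathcal C_2$ is convex and $I$ is affine, the claim follows by averaging.

(b) Let $q=\underline Q^K-\delta$ on the non-trivial events, with $q(\emptyset)=0$ and $q(\mathcal Y)=1$. Then $q$ lies below every element of $\mathcal M'$. It is supermodular, because for incomparable $A,B$ the sum $q(A)+q(B)$ has been lowered by $2\delta$, and $q(A\cup B)+q(A\cap B)$ by at most $2\delta$. Lemma 7 turns $q$ into $\underline Q'$, and $\mu(\underline Q')\ge\mu(\underline Q^K)-\delta$. □

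**Proof of Corollary 2.** The marginal of $\underline Q$ under the indicator of $A$ has mean imprecision $\frac12(\overline Q(A)-\underline Q(A))$. By Theorem 1(a), this gives the first inequality, and hence $I^*\ge D/2$. For the upper bound, apply Theorem 1(b) to a single element of $\mathcal M$, with the identity kernel and $\delta=D$. □

**Proof of Theorem 3.** We have $PT\nu=P$ for $P\in\mathcal M$, and $(\underline R^\nu)^T=\underline R$. So the affine map $\underline R\mapsto\underline R^\nu$ is injective. Theorem 1(a), applied to $T$ and to $\nu$, shows three things: $I^*(\mathcal M)=I^*(\mathcal MT)$; $I(\underline R^\nu)=I(\underline R)$; and $\underline R$ is an outer approximation if and only if $\underline R^\nu$ is. This settles optimality.

Transport preserves the pointwise order, so $\underline R^\nu$ is dominated whenever $\underline R$ is. Conversely, let $\underline R$ be undominated, and let $\underline Q\ge\underline R^\nu$ be an outer approximation of $\mathcal M$. Then $\underline Q^T\ge\underline R$, so $\underline Q^T=\underline R$. Therefore
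$$I(\underline Q)\ge I(\underline Q^T)=I(\underline R)=I(\underline R^\nu),$$
which together with $\underline Q\ge\underline R^\nu$ forces $\underline Q=\underline R^\nu$. □

The next lemma is a case of the local search in [3]. We include its short proof.

**Lemma 9.** *Let $v_1,\dots,v_m$ span a space of dimension $d$. There are $b_1,\dots,b_{2d}$ among them, possibly repeated, such that $v_j=\sum_l\alpha_{jl}b_l$ with $\sum_l\alpha_{jl}^2\le3$ for every $j$. For rational data they can be found in polynomial time.*

*Proof.* Work in $\mathbb R^d$, and start with a basis taken twice. Put $G=\sum_lb_lb_l^t$ and $\tau(v)=v^tG^{-1}v$. Since $\sum_l\tau(b_l)=d$, some $b_l$ has $\tau(b_l)\le1/2$. If $\tau(v_j)>3$, replacing this $b_l$ by $v_j$ multiplies $\det G$ by
$$(1-\tau(b_l))(1+\tau(v_j))+(b_l^tG^{-1}v_j)^2>2.$$
So the process stops, after polynomially many steps in the rational case. At the end, $\alpha_{jl}=b_l^tG^{-1}v_j$ satisfies $\sum_l\alpha_{jl}b_l=v_j$ and $\sum_l\alpha_{jl}^2=\tau(v_j)\le3$. □

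We shall use twice that the number of vectors in $\mathbb Z^r$ with $\ell_1$-norm at most $Rr$ is at most
$$2^r\binom{\lfloor Rr\rfloor+r}{r}\le\big(2e(R+1)\big)^r. \tag{4}$$

**Proof of Theorem 4.** Since $d\ge1$, we have $\sigma>0$. By Lemma 7(b), we may replace each $P_j$ by $(P_j-\underline p)/\sigma$. Thus we assume $\underline p=0$ and $\sigma=1$, and let $D$ be the diameter of this family. We write $P_j(x)$ for $P_j(\{x\})$, and disregard the points where all $P_j$ vanish.

*Coordinates.* Apply Lemma 9 to $v_j=P_j-P_1$. Each $b_l$ has $\ell_1$-norm at most $2D$. For every $x$ there is some $j$ with $P_j(x)=0$, so $P_1(x)=-v_j(x)\le\sqrt3\sum_l|b_l(x)|$. Summing over $x$ gives $1\le4\sqrt3\,dD$, whence $1/D\le7d$. Define
$$w(x)=D\,P_1(x)+\frac1{2d}\sum_l|b_l(x)|,\qquad y(x)=\frac{\big(P_1(x),b_1(x),\dots,b_{2d}(x)\big)}{w(x)}.$$
Then $\sum_xw(x)\le3D$ and $\|y(x)\|_1\le\max\{1/D,2d\}\le7d$. With $a_j=(1,\alpha_{j1},\dots,\alpha_{j,2d})$, we have
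$$P_j(x)=w(x)\langle a_j,y(x)\rangle,\qquad\|a_j\|_2\le2.$$

*Rounding.* Let $\rho=\varepsilon/6$. Round each coordinate of $y(x)$ to one of the two neighbouring multiples of $\rho$, independently and without bias. Let $L(x,\cdot)$ be the law of the result. Each coordinate has variance at most $\rho^2/4$, so
$$\sum_cL(x,c)\,c=y(x),\qquad\sum_cL(x,c)\,|\langle a_j,y(x)-c\rangle|\le\rho. \tag{5}$$
Let $\mathcal Y$ be the set of possible results. For $c\in\mathcal Y$ we have $\|c/\rho\|_1\le(21/\varepsilon+1)(2d+1)$. By Eq. (4), $|\mathcal Y|\le(46e/\varepsilon)^{2d+1}\le k$.

*Reconstruction.* Put
$$W(c)=\sum_xw(x)L(x,c),\qquad\nu_c(x)=\frac{w(x)L(x,c)}{W(c)},\qquad\mathcal M'=\mathcal ML.$$
Let $\lambda_j$ be the signed measure on $\mathcal Y$ with masses $W(c)\langle a_j,c\rangle$. The first part of Eq. (5) gives $\sum_c\lambda_j(c)\nu_c=P_j$. The second gives
$$\sum_c|P_jL(c)-\lambda_j(c)|\le\rho\sum_xw(x)\le3D\rho.$$
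Kernels contract the $\ell_1$-norm, so $\|P_jL\nu-P_j\|\le\delta:=\varepsilon D/4$.

By Theorem 1(b), Eq. (3) defines an outer approximation of $\mathcal M$ with $I(\underline Q)\le I(\underline R)+2\delta$. By Theorem 1(a), $I(\underline R)\le I^*(\mathcal M)$. By Corollary 2, $2\delta\le\varepsilon I^*(\mathcal M)$.

Finally, each $L(x,\cdot)$ has at most $2^{2d+1}$ atoms, and $\underline R$ solves a rational linear programme with $2^{O(k)}$ variables and constraints. This gives the running time. □

### Two constructions for Theorem 5

The first construction lets us work with vectors instead of probability measures. Let $\mathcal V$ be a finite set of rational vectors on $\mathcal X$, each with sum zero and not all null. Write $v(A)=\sum_{x\in A}v(x)$ and $u(A)=\max_{v\in\mathcal V}v(A)$. Call $f$ *feasible* if it is submodular, $f\ge u$, and $f(\emptyset)=f(\mathcal X)=0$. Let $J(\mathcal V)$ be the minimum of $\mu(f)$ over the feasible $f$.

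Let $P_0$ be uniform and $\tau=1/(n\max_{v,x}|v(x)|)$. Then $\mathcal M=\{P_0-\tau v:v\in\mathcal V\}$ consists of probability measures, and its dimension is at most that of the span of $\mathcal V$. Taking $q=P_0-\tau f$ in Lemma 7(a) gives
$$I^*(\mathcal M)=2\tau J(\mathcal V). \tag{6}$$

The second construction starts from the following theorem [20]; see also [7]. There are constants $\Delta$ and $\gamma_0>0$ such that, among graphs with degrees between $1$ and $\Delta$, it is NP-hard to distinguish the 3-colourable ones from those in which every assignment of three colours leaves at least a fraction $\gamma_0$ of the edges monochromatic.

Take the Cartesian product of such a graph with a triangle. This preserves 3-colourability, and the independent sets of the product are the proper partial 3-colourings of the original graph. In the second case, each of these leaves at least a fraction $\gamma_0/(2\Delta)$ of the vertices uncoloured.

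Hence there are an integer $\kappa\ge4$ and a rational $\theta\in(0,1/3)$ for which the following two cases are NP-hard to distinguish. The input is a graph $(V,E)$ with $N$ vertices and all degrees less than $\kappa$.

- **Yes:** the graph is 3-colourable.
- **No:** every independent set has at most $\theta N$ vertices.

The reduction from 3-SAT takes polynomial time, so ETH excludes algorithms running in time $2^{N^{o(1)}}$. Below, constants depend only on $\kappa$ and $\theta$.

Colour the graph greedily, with *classes* $V_1,\dots,V_\kappa$. For $S\subseteq V$, let $s(S)=|S|/N$, and let $e(S)$ be the number of edges inside $S$ divided by $N$. On the subsets of $V^+=V\cup\{a,b\}$, define
$$g(S)=0,\qquad g(S\cup\{a\})=g(S\cup\{b\})=-s(S),\qquad g(S\cup\{a,b\})=-\theta-s(S)-e(S).$$
The following properties are immediate.

- **(G1)** $-\kappa\le g\le0$, and adding one vertex of $V$ changes $g$ by at most $\kappa/N$.
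- **(G2)** $\partial_{ij}g=0$ for non-adjacent $i,j\in V$.
- **(G3)** $\partial_{ab}g(S)=-\phi(S)$, where $\phi=\theta-s+e$. All other second differences are non-positive.

Deleting one endpoint of every edge inside $S$ leaves an independent set of size at least $N(s(S)-e(S))$. So in the No case $\phi\ge0$, and $g$ is submodular. The mean $\mu(g)$ is easily computed from $N$ and $|E|$.

**Lemma 10.** *There is a constant $c\in(0,1)$ with the following property. In polynomial time one can find proper colourings $\chi_1,\dots,\chi_\ell:V\to\{0,\dots,\kappa\}$, with $\ell=O(\log N)$ a perfect square, such that any two non-adjacent vertices have the same colour in at least $c\ell$ of them.*

*Proof.* Mark each vertex independently with probability $1/2$, and keep the marked vertices that have no marked neighbour. The result is an independent set, and it contains any given non-adjacent pair with probability at least $p=4^{-\kappa}$. Given weights on these pairs, the method of conditional expectations therefore finds an independent set containing at least a fraction $p$ of the total weight.

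Start with unit weights. In round $l$, find such a set $S_l$ and halve the weights of the pairs inside it. After $\ell$ rounds the total weight is at most $N^22^{-p\ell/2}$. If $\ell\ge8p^{-1}\log_2N$, each pair has thus been halved at least $p\ell/4$ times. Let $\chi_l$ be $0$ on $S_l$ and the greedy colouring elsewhere, and take $c=p/4$. □

Let $\gamma_{l,k}$, for $1\le l\le\ell$ and $0\le k\le\kappa$, be independent standard normal variables, and put
$$Z_i=\ell^{-1/2}\sum_{l=1}^{\ell}\gamma_{l,\chi_l(i)},\qquad i\in V.$$
Each $Z_i$ is standard normal. The covariance of $Z_i$ and $Z_j$ is $0$ if $i,j$ are adjacent, and at least $c$ otherwise. For $z\in\mathbb R^V$, write $S_z=\{i:z_i>0\}$.

**Lemma 11.** *There is a constant $\eta>0$ such that, in the Yes case, no submodular $f$ on $V^+$ satisfies all of the following conditions:*

*(i) $f(S\cup H)\ge g(S\cup H)$ for every union $S$ of classes and every $H\subseteq\{a,b\}$;*

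*(ii) $\mathbb Ef(S_Z\cup H)\ge\mathbb Eg(S_Z\cup H)$ for every $H\subseteq\{a,b\}$;*

*(iii) $\mu(f)\le\mu(g)+\eta$.*

*Proof.* Suppose that $f$ satisfies them for some $\eta>0$. Let $\psi_H$ be the multilinear extension of $S\mapsto(f-g)(S\cup H)$. By (G2) and Lemma 8(b), $\psi_H$ is concave along the indicator of any independent set.

*Step 1: the diagonal.* On the vectors that are constant on each class, $\psi_H$ is a separately concave function of $\kappa$ variables. By (i) it is non-negative at the vertices of $[0,1]^\kappa$, and hence everywhere on this cube. By (iii), the four non-negative numbers $\psi_H(\frac12\mathbf 1)$ have average at most $\eta$. A non-negative concave function on $[0,1]$ is at most twice its value at $1/2$. Consequently,
$$\psi_H(\tfrac12\mathbf 1)\le4\eta,\qquad0\le\psi_H(t\mathbf 1)\le2^{\kappa+2}\eta\quad\forall t\in[0,1]. \tag{7}$$

*Step 2: comparison with a 3-colouring.* Let $U_1,U_2,U_3$ be the colour sets of a proper 3-colouring. The function $F_H(p_1,p_2,p_3)=\psi_H(\sum_kp_k1_{U_k})$ is separately concave. For $i\in U_k$, put
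$$Z'_i=\sqrt c\,w_k+\sqrt{1-c}\,\zeta_i,$$
where all the $w_k$ and $\zeta_i$ are independent standard normal variables, independent of $Z$. The covariance matrices $\Sigma'$ of $Z'$ and $\Sigma$ of $Z$ have the same diagonal, and $\Sigma'\le\Sigma$ entrywise. It follows that
$$\mathbb Ef(S_{Z'}\cup H)\ge\mathbb Ef(S_Z\cup H). \tag{8}$$

This is the supermodular form of Slepian's inequality [17]. To check it, compose the multilinear extension of $f(\cdot\cup H)$ with a logistic function in each coordinate. The resulting function $\Psi$ has non-positive mixed second derivatives, and Gaussian interpolation gives
$$\mathbb E\Psi(Z)-\mathbb E\Psi(Z')=\frac12\int_0^1\sum_{i\ne j}(\Sigma_{ij}-\Sigma'_{ij})\,\mathbb E\,\Psi_{ij}\big(\sqrt tZ+\sqrt{1-t}Z'\big)\,dt\le0.$$
Now let the logistic function tend to the step function.

Under both $Z$ and $Z'$, the endpoints of each edge are independent and each is positive with probability $1/2$. So $g(\cdot\cup H)$ has the same expectation under both. Given $(w_1,w_2,w_3)$, the set $S_{Z'}$ contains the vertices of $U_k$ independently with probability $\xi_k=\Phi(w_k\sqrt{c/(1-c)})$, where $\Phi$ is the normal distribution function. Thus (ii) and Eq. (8) yield
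$$\mathbb EF_H(\xi_1,\xi_2,\xi_3)\ge0.$$
The $\xi_k$ are independent, and their common law is symmetric about $1/2$ with a positive density on $(0,1)$.

*Step 3: $F_H$ is almost affine in each variable.* Let $\rho=(1-3\theta)/(2\kappa)$. Fix a partition of $[0,1]$ into five intervals of positive length, symmetric about $1/2$, the first being $[0,\rho]$. Let $\xi_k'$ be the conditional expectation of $\xi_k$ given its interval. It takes values in a set $\Gamma=\{t_1<\dots<t_5\}$, where $t_1\le\rho$, $t_3=1/2$ and $t_5=1-t_1$. By Jensen's inequality $\mathbb EF_H(\xi')\ge0$, so Eq. (7) gives
$$F_H(\tfrac12,\tfrac12,\tfrac12)-\mathbb EF_H(\xi')\le4\eta. \tag{9}$$

For a function $\varphi$ on $\Gamma$, let $\delta_i$ be the drop in the slope of its linear interpolation at $t_i$, for $i=2,3,4$. Then
$$\varphi(\tfrac12)-\mathbb E\varphi(\xi_1')=\sum_{i=2}^4\delta_i\Big(\mathbb E(\xi_1'-t_i)^+-(\tfrac12-t_i)^+\Big),$$
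and the three coefficients are positive constants.

Replace $\xi_k'$ by $1/2$ in $\mathbb EF_H(\xi')$. This increases the expectation by a combination, with positive constant coefficients, of all the slope drops of $F_H$ in direction $k$ on the grid $\Gamma^3$. By separate concavity, these drops are non-negative, and the new expectation is at most $F_H(\frac12,\frac12,\frac12)$. By Eq. (9), every slope drop of $F_H$ on $\Gamma^3$ is therefore $O(\eta)$.

*Step 4: conclusion.* Consider the linear functional
$$\Lambda(F)=F(t_5,t_1,t_1)+F(t_1,t_5,t_1)+F(t_1,t_1,t_5)$$
on the functions on $\Gamma^3$. Suppose that all slope drops of $F$ vanish and that $F$ vanishes on the diagonal. Then $F$ is affine in each variable, so its symmetrization is a combination of the four elementary symmetric polynomials. On the diagonal this combination is a cubic with five zeros, so all its coefficients vanish, and $\Lambda(F)=0$.

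It follows that $\Lambda$ is a fixed linear combination of slope drops and diagonal values. By Eq. (7) and Step 3, $|\Lambda(F_H)|\le C\eta$ for a constant $C>0$.

Since $\partial_{ab}f\le0$, property (G3) gives $F_{\{a,b\}}-F_{\{a\}}-F_{\{b\}}+F_\emptyset\le\tilde\phi$, where $\tilde\phi$ is evaluated at $\sum_kp_k1_{U_k}$. Applying $\Lambda$,
$$-4C\eta\le3\theta-(t_5+2t_1)+\frac{|E|}{N}(2t_1t_5+t_1^2)\le3\theta-1+\kappa\rho=-\frac{1-3\theta}2.$$
This is impossible if $\eta<(1-3\theta)/(8C)$. □

**Proof of Theorem 5(a).** Let $\mathcal X=V^+\cup\mathcal D$, where $\mathcal D$ is a set of auxiliary points. The constant $|\mathcal D|\ge2$ and two constant positive integers $\lambda$ and $R\ge\kappa$ will be chosen below. Put $M=R+4\kappa$.

*The vectors.* Let $\mathcal Z$ consist of the $z\in\mathbb Q^V$ with $\frac1N\sum_i|z_i|\le R$ that are of one of two kinds:

- $z$ is constant on each class, with values $\pm\kappa$;
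- $z_i=\ell^{-1/2}\sum_l\omega_{l,\chi_l(i)}$ for an integer vector $\omega$ with $\|\omega\|_1\le R(\kappa+1)\ell$.

By Eq. (4), $\mathcal Z$ has $N^{O(1)}$ elements and can be listed in polynomial time. Its span has dimension $O(\log N)$. Put
$$\operatorname{pen}(z)=\frac1N\sum_i(\kappa-|z_i|)^+.$$

For $z\in\mathcal Z$, $H\subseteq\{a,b\}$ and distinct $x^+,x^-\in\mathcal D$, let $A^*=S_z\cup H\cup\{x^+\}$. Define $v$ as follows. It equals $z/N$ on $V$, $\kappa$ on $H$, $-\kappa$ on $\{a,b\}\setminus H$, and $0$ on $\mathcal D\setminus\{x^+,x^-\}$. Its values at $x^+$ and $x^-$ are determined by
$$v(A^*)=M+g(S_z\cup H)-\operatorname{pen}(z),\qquad v(\mathcal X)=0.$$
Let $\mathcal V$ consist of these vectors and $0$. It has polynomial size, and its span has dimension $O(\log N)$.

We have $v(A^*)\ge R+2\kappa\ge\sum_{x\in V^+}|v(x)|$, so $v(x^+)\ge0\ge v(x^-)$. Thus $v$ is non-negative on $A^*$ and non-positive elsewhere, and
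$$v(A)=v(A^*)-\sum_{x\in A\triangle A^*}|v(x)|\qquad\forall A\subseteq\mathcal X. \tag{10}$$

*No case.* By Eq. (10) and (G1),
$$v(A)-g(A\cap V^+)\le M-\operatorname{pen}(z)+\frac1N\sum_{i\in(A\cap V)\triangle S_z}(\kappa-|z_i|)\le M.$$
So the non-negative submodular function $M+g(\cdot\cap V^+)$ dominates $u$. Lowering its values at $\emptyset$ and $\mathcal X$ to zero preserves both submodularity and domination. Hence
$$J(\mathcal V)\le M+\mu(g).$$

*Yes case.* Let $S\subseteq V$, $H\subseteq\{a,b\}$ and $\emptyset\ne B\subsetneq\mathcal D$. Choose $x^+\in B$ and $x^-\notin B$. For every $z\in\mathcal Z$, Eq. (10) and (G1) give
$$u(S\cup H\cup B)\ge M+g(S\cup H)-\operatorname{err}(S,z), \tag{11}$$
where
$$\operatorname{err}(S,z)=\operatorname{pen}(z)+\frac1N\sum_{i\in S\triangle S_z}(\kappa+|z_i|).$$
Since $u\ge0$ and $g\le0$, Eq. (11) also holds for every $B\subseteq\mathcal D$ with $M$ in place of the error term.

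If $S$ is a union of classes, a vector of the first kind makes the error zero.

For $S=S_Z$, let $\omega$ be the coordinatewise nearest integer vector to $\lambda\gamma$, and let $z$ be the associated vector. The rounding errors are independent and symmetric, so $r_i=z_i-\lambda Z_i$ satisfies $\mathbb Er_i^2\le1/4$. A vertex $i$ contributes to $N\operatorname{err}(S_Z,z)$ only if $\lambda|Z_i|\le\kappa+|r_i|$, and it then contributes at most $2\kappa+|r_i|$. This event has probability at most
$$\Pr(|r_i|>\sqrt\lambda)+\Pr\big(\lambda|Z_i|\le\kappa+\sqrt\lambda\big)\le\frac1{4\lambda}+\frac{\kappa+\sqrt\lambda}\lambda.$$
With $\eta$ from Lemma 11, we now fix the constants in the following order.

1. By the Cauchy–Schwarz inequality, choose $\lambda$ so that $\mathbb E\operatorname{err}(S_Z,z)\le\eta/6$.
2. All the $z_i$ and $\omega_{l,k}$ have second moment at most $(\lambda+1)^2$, so $\Pr(z\notin\mathcal Z)\le2(\lambda+1)^2/R^2$. Choose $R$ so that $M$ times this bound is at most $\eta/6$.
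3. Choose $|\mathcal D|$ so that $M2^{1-|\mathcal D|}\le\eta/6$.

None of these choices depends on the graph. For any feasible $f$, the function
$$f'(A)=2^{-|\mathcal D|}\sum_{B\subseteq\mathcal D}f(A\cup B)-M+\frac\eta2,\qquad A\subseteq V^+,$$
is submodular. By Eq. (11) and the choices above, it satisfies conditions (i) and (ii) of Lemma 11. So it violates (iii), and therefore
$$J(\mathcal V)>M+\mu(g)+\eta/2.$$

Since $0<M+\mu(g)\le M$, Eq. (6) shows that approximating $I^*$ within $1+\varepsilon_0$, with $\varepsilon_0=\eta/(2M)$, distinguishes the two cases. Here $d=O(\log N)$ and $s=N^{O(1)}$. An algorithm running in time $2^{2^{o(d)}}\operatorname{poly}(s)$ would thus distinguish them in time $2^{N^{o(1)}}$. □

**Proof of Theorem 5(b).** Let $\mathcal X=V^+\cup\{o\}$, so that $n=N+3$, and let $\lambda=1/(\kappa(n+1)N^2)$. Define
$$h(A)=\begin{cases}|A|+\lambda g(A)&\text{if }o\notin A,\\ n-|A|+\lambda\big(g(A\setminus\{o\})-g(V^+)\big)&\text{if }o\in A.\end{cases}$$
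Then $h(\emptyset)=h(\mathcal X)=0$ and $0<\mu(h)\le n$. The second differences of $h$ that involve $o$ are negative, and the others are $\lambda$ times those of $g$. So $h$ is submodular in the No case.

Call *blocks* the non-empty classes and the sets $\{a\},\{b\},\{o\}$. Their number is $r\le\kappa+3$. By (G2), $\partial_{xy}h=0$ when $x,y$ lie in the same block. A *transversal* is a subset of $V^+$ with at most one point in each block.

*The vectors.* The *marginal vector* of an ordering of $\mathcal X$ lists the increments of $h$ along it. It agrees with $h$ on initial segments, and it lies below $h$ when $h$ is submodular [21]. For each union $A$ of blocks, put in $\mathcal V$ the marginal vector of an ordering that starts with $A$.

Give the points of each block distinct labels $t_x\in\{1/N,2/N,\dots,1\}$. For each non-empty transversal $B$, let $\beta$ be the marginal vector of an ordering that starts with $B$. By (G1), $|\beta(i)-1|\le\lambda\kappa$ for $i\in B$. Put in $\mathcal V$ the vector given by
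$$v(x)=\beta(i)\big(1-(t_x-t_i)^2\big)\quad\text{if $x$ is in the block of }i\in B,$$
by $v(x)=0$ on the rest of $V^+$, and by $v(o)=-v(V^+)$. It satisfies $v(B)=h(B)$.

These last vectors are quadratic polynomials in the labels on each block. So the span of $\mathcal V$ has dimension at most $d_0=2^{\kappa+3}+3(\kappa+3)$, and $|\mathcal V|=N^{O(1)}$.

*No case.* We check that $v\le h$ for the vector associated with a transversal $B$.

- If $A\subseteq B$, then $v(A)=\beta(A)\le h(A)$.
- If $A\subseteq V^+$ and $A\not\subseteq B$, then $v(A)\le(1+\lambda\kappa)|A|-N^{-2}\le|A|-\lambda\kappa\le h(A)$.
- If $o\in A$, then $v(A)=-v(A^c)\le0\le h(A)$.

Hence $h$ is feasible, and $J(\mathcal V)\le\mu(h)$.

*Yes case.* Let $f$ be feasible, and put $\psi=f-h$ and $\zeta=\mu(\psi)$. By construction, $\psi\ge0$ on transversals and on unions of blocks.

By Lemma 8(a), merging two parts that lie in the same block cannot increase $\mu_\pi(\psi)$. Therefore $0\le\mu_\pi(\psi)\le\zeta$ for every $\pi$ that refines the blocks. In particular, $0\le\psi\le2^r\zeta$ on unions of blocks.

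Let $S,S'$ be disjoint non-empty subsets of one block, and let $B$ be disjoint from that block. Apply Lemma 8(a) to the partition generated by the blocks and $S,S',B$, which has at most $2r+1$ parts. We obtain
$$0\le\psi(B\cup S)+\psi(B\cup S')-\psi(B)-\psi(B\cup S\cup S')\le2^{2r+1}\zeta. \tag{12}$$

Call a quantity *negligible* if its absolute value is at most $N^{O(1)}\zeta$. For a block $X$, define the operator
$$(T_X\psi)(A)=\psi(A\setminus X)+\sum_{i\in A\cap X}\big(\psi((A\setminus X)\cup\{i\})-\psi(A\setminus X)\big).$$
It deletes the Möbius masses of the sets with two or more points in $X$, and its norm for the supremum norm is at most $2N+1$. By Eq. (12), $T_X\psi-\psi$ is negligible. Composing the $r$ operators gives
$$\psi(A)=\sum_{\text{transversals }B\subseteq A}m_\psi(B)+\text{negligible},\qquad A\subseteq V^+. \tag{13}$$

We claim that $m_\psi(B)$ is negligible for every transversal $B$. We use induction on $j=|B|$, starting from $m_\psi(\emptyset)=0$. Let $A$ be the union of the $j$ blocks that meet $B$. By the induction hypothesis, $m_\psi(B')-\psi(B')$ is negligible for every transversal $B'$ of size $j$. Since $\psi(A)$ is negligible, Eq. (13) shows that the sum of $\psi(B')$ over the transversals $B'\subseteq A$ of size $j$ is negligible. Its terms are non-negative, so each is negligible. This proves the claim.

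By Eq. (13), $\psi$ is negligible on all subsets of $V^+$. However, there is an independent set $S$ with $|S|\ge N/3$, and by (G3)
$$\partial_{ab}\psi(S)\le\lambda\phi(S)\le-\lambda(1/3-\theta).$$
Hence $\zeta\ge N^{-O(1)}$, and $J(\mathcal V)>(1+n^{-C_0})\mu(h)$ for a constant $C_0$.

By Eq. (6), approximating $I^*$ within $1+n^{-C_0}$ distinguishes the two cases. An algorithm running in time $2^{(1/\varepsilon)^{o(1)}}\operatorname{poly}(s)$ would do so in time $2^{N^{o(1)}}$. □

**Proof of Proposition 6.** Let $D=\|P_1-P_2\|$, which we may assume positive. Each belief function in the statement lies below $P_1$ and $P_2$: allocate the mass $\gamma(x,y)$ to $x$ or to $y$, respectively. Its mean imprecision is half its mass on pairs, that is, $D/2$. By Corollary 2 it is optimal.

Conversely, let $\underline Q$ be optimal, and put $S=\{x:P_1(\{x\})>P_2(\{x\})\}$. The marginal of $\underline Q$ on $\pi=\{S,S^c\}$ has mean imprecision at least $D/2=I(\underline Q)$. Hence $\mu_\pi(\underline Q)=\mu(\underline Q)$.

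Take two points $x,y$ in the same part of $\pi$. Starting from the singletons, merge $x$ and $y$ first, and then continue until $\pi$ is reached. No step can increase the mean, so $\partial_{xy}\underline Q=0$ by Lemma 8(a). Thus $m_{\underline Q}$ vanishes on every set that contains two points of the same part. The remaining masses are on singletons and on pairs that meet both parts, and they are non-negative because $\underline Q\in\mathcal C_2$.

An undominated outer approximation agrees with $\underline P$ on singletons, and its conjugate agrees there with $\overline P$ [15, Proposition 2]. Therefore
$$m_{\underline Q}(\{x\})=\min_jP_j(\{x\}),\qquad\sum_{y\ne x}m_{\underline Q}(\{x,y\})=|P_1(\{x\})-P_2(\{x\})|,$$
as required. □

## References

[1] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *Proceedings of SODA*, 2012.

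[2] P. Baroni and P. Vicig. An uncertainty interchange format with imprecise probabilities. *International Journal of Approximate Reasoning*, 40:147–180, 2005.

[3] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

[4] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

[5] A. Bronevich and T. Augustin. Approximation of coherent lower probabilities by 2-monotone measures. In *Proceedings of ISIPTA '09*, pages 61–70, 2009.

[6] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40:1740–1766, 2011.

[7] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32:172–195, 2002.

[8] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40:1133–1153, 2011.

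[9] T. Figiel, W. B. Johnson, and G. Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. *Studia Mathematica*, 89:79–103, 1988.

[10] G. Gallo and B. Simeone. On the supermodular knapsack problem. *Mathematical Programming*, 45:295–309, 1989.

[11] E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *Journal of Machine Learning Research*, 17, 2016.

[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[13] L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35:1419–1455, 1964.

[14] E. Miranda, I. Montes, and P. Vicig. On the selection of an optimal outer approximation of a coherent lower probability. *Fuzzy Sets and Systems*, 424:1–36, 2021.

[15] I. Montes, E. Miranda, and P. Vicig. 2-monotone outer approximations of coherent lower probabilities. *International Journal of Approximate Reasoning*, 101:181–205, 2018.

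[16] I. Montes, E. Miranda, and P. Vicig. Outer approximating coherent lower probabilities with belief functions. *International Journal of Approximate Reasoning*, 110:1–30, 2019.

[17] A. Müller and M. Scarsini. Some remarks on the supermodular order. *Journal of Multivariate Analysis*, 73:107–119, 2000.

[18] G. Owen. Multilinear extensions of games. *Management Science*, 18:P64–P79, 1972.

[19] A. Pełczyński and H. P. Rosenthal. Localization techniques in $L^p$ spaces. *Studia Mathematica*, 52:263–289, 1975.

[20] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4:133–157, 1994.

[21] L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

[22] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41:463–501, 1962.

[23] M. C. M. Troffaes. Finite approximations to coherent choice. *International Journal of Approximate Reasoning*, 50:655–665, 2009.

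[24] T.-A. Vu, S. Destercke, and F. Pichon. Upper entropy for 2-monotone lower probabilities. arXiv:2603.23558, 2026.

[25] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
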